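# UNIMODALITY OF THE LIKELIHOOD FOR A MODEL OF CONDITIONAL INDEPENDENCE WITH A PARTLY OBSERVED STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two features of an object are independent given its state, and the state is revealed in a fraction λ of the observations. We ask how large λ must be for the likelihood to have no false maxima. The answer is an absolute constant λ\* = 0.181371…, an algebraic number. If λ ≥ λ\* and the data agree with the model, the true model is the only stable point of the self-learning (EM) algorithm. This holds for any number of states, any finite feature sets and any true distribution. For λ > λ\* the algorithm converges from every start of finite log-likelihood, at a geometric rate that depends on λ alone. For every λ < λ\* some object has a false local maximum.

## 1. Description of the model

An object has two features $x\in X$, $y\in Y$ and a state $k\in K$. The three sets are finite and may have any sizes. A *model* is a distribution

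$$p(x,y,k)=p(k)\,p(x|k)\,p(y|k).$$

Marginals are denoted by the same letter. A model is determined by its two tables $p(x,k)$ and $p(y,k)$.

Schlesinger [1] studied the case where $|K|=2$ and the state is never observed. He concluded that, for data agreeing with the model, the self-learning algorithm of [2, 3] can stop only at a global maximum or at an easily recognized degenerate point. The likelihood is nevertheless not unimodal, and the case $|K|>2$ was left open there.

Suppose now that a teacher sometimes reveals the state. This fixes the names of the states, but it can also do harm. A solution with exchanged names, formerly as good as the true one, may survive as a false solution. Our first aim is to find the exact amount of supervision that removes all false solutions, whatever the object and however many states it has. Our second aim is to bound the time the algorithm then needs.

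The algorithm for partly labelled data is well known [4]. Corduneanu and Jaakkola [5] followed its stable points as the weight of the labels decreases, and located critical weights numerically for given data. Sula and Zheng [6] studied how labels accelerate it. Their results are local for exponential families, and their global rates concern Gaussian mixtures. Without labels, the stable points of the present model were described algebraically in [7]. We know of no earlier bound for this model on the fraction of labels that ensures unimodality.

## 2. The problem formulation and its solution

Let $0<\lambda<1$ be the labelled fraction of the sample. Let $p^*$ be the model whose tables $p^*(x,k)$, $p^*(y,k)$ are the frequencies in the labelled part. Let $q(x,y)$ be the frequencies in the unlabelled part. The log-likelihood per observation is

$$F(p)=\lambda\sum_{x,y,k}p^*(x,y,k)\log p(x,y,k)+(1-\lambda)\sum_{x,y}q(x,y)\log p(x,y).$$

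Only models with $F(p)>-\infty$ are considered. The data are called *exact* if $q(x,y)=p^*(x,y)$. This is the case of an infinite sample from $p^*$, and it corresponds to the hypothesis of Theorem 3 in [1]. For exact data, $p^*$ is the only global maximum.

Put $G(x,y)=q(x,y)/p(x,y)$, with $0/0=0$. One step of the algorithm produces the model $Tp$ with

$$Tp(x,k)=\lambda p^*(x,k)+(1-\lambda)\sum_yG(x,y)\,p(x,y,k),\tag{1}$$

and symmetrically for $Tp(y,k)$. A *stable point* is a solution of $Tp=p$.

We recall two standard facts. Jensen's inequality gives

$$F(p')-F(p)\ge\sum_{x,y,k}\big(\lambda p^*+(1-\lambda)Gp\big)\log(p'/p).$$

At $p'=Tp$ the right side is a Kullback–Leibler divergence, so

$$F(Tp)-F(p)\ge \mathrm{KL}(Tp\,\|\,p).\tag{2}$$

That right side is also concave in $p'(k),p'(x|k),p'(y|k)$. Hence every local maximum of $F$ is a stable point.

**Example.** Let $X=Y=K=\{1,2\}$ and let $p^*$ be uniform on the two triples with $x=y=k$. Take exact data. Consider the model with $p(k)=1/2$ in which each feature equals $k$ with probability $(1-a)/2$. One step replaces $a$ by $-\lambda+2(1-\lambda)a/(1+a^2)$. So $a\in(0,1)$ gives a false stable point when $\lambda=a(1-a)/(1+a)$. Such an $a$ exists for every $\lambda\le3-2\sqrt2=0.1715\ldots$

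The worst object needs only slightly more supervision. Let $\zeta=0.4359578\ldots$ be the root of $2\zeta^4-2\zeta^2+3\zeta-1$ in $(0,1)$. Put

$$\tau=\frac{1+\zeta}{(1-\zeta)^2}=4.51355\ldots,\qquad \lambda^*=\frac1{1+\tau}=0.181371\ldots,\qquad \delta=\frac{\lambda-\lambda^*}{1-\lambda^*}.$$

Differences of models are measured with the scalar product

$$\langle u,v\rangle_p=\frac12\sum_{x,k}\frac{u(x,k)v(x,k)}{p(x,k)}+\frac12\sum_{y,k}\frac{u(y,k)v(y,k)}{p(y,k)},$$

where terms with zero denominators are omitted.

**Theorem 1.** *For any data, exact or not, and any model $p$,*

$$\langle p^*-p,\;Tp-p\rangle_p\ \ge\ \delta\,\|p^*-p\|_p^2-\tfrac34(1-\lambda)\sum_{x,y}|q(x,y)-p^*(x,y)|.$$

Inequalities of this kind are used near the true parameter in [8]. Here no closeness is required. For $\lambda>\lambda^*$ it follows that every stable point satisfies $\|p^*-p\|_p^2\le\frac3{4\delta}\sum|q-p^*|$. For a growing sample from any model, all stable points are therefore consistent estimates.

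**Theorem 2.** *Let the data be exact and $\lambda\ge\lambda^*$. Then $p^*$ is the only stable point, and hence the only local maximum of $F$. If $\lambda>\lambda^*$, then for any initial model $p$ and all $n\ge1$,*

$$\lambda\,\mathrm{KL}(p^*\|T^np)\le F(p^*)-F(T^np)\le2\log\frac1\lambda\cdot\Big(1-\frac{\delta^2}8\Big)^{n-1}.$$

**Theorem 3.** *For every $\lambda\in(0,\lambda^*)$ there are sets $X,Y,K$ and a model $p^*$ for which, with exact data, $F$ has a strict local maximum different from $p^*$.*

## 3. The main inequality

The proof separates the states by weighting each pair $(x,y)$ with $\varphi(G(x,y))$, where

$$\varphi(G)=\begin{cases}(G-1)/2,&0\le G\le1,\\ 1-1/G,&G\ge1.\end{cases}$$

We also use the convex nondecreasing function

$$H(a)=\max_{0\le\gamma\le1}\frac{\gamma(a-1)-\gamma^2}2=\begin{cases}0,&a\le1,\\(a-1)^2/8,&1\le a\le3,\\a/2-1,&a\ge3.\end{cases}$$

Put

$$h(a)=\frac{H(a)}a,\qquad D(r)=\frac{(1-r)^2/\tau-H(r)}r,$$

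$$\kappa=\frac{\zeta}{2(1-\zeta^2)}=0.269129\ldots,\qquad a_0=\frac2{1-\zeta}=3.54583\ldots$$

Since $\tau<8$, we have $D(r)>0$ for $r\ne1$.

The function $h^2$ is convex on $(0,3]$ and equals $(a-2)^2/(4a^2)$ for $a\ge3$. Its derivative is largest at $a=3$. Checking the endpoints of $[8/3,3]$ and using $8(a-2)\le a^2$, we get

$$(h^2)'\le\frac1{27},\qquad h(a)^2\le\frac{a-2}{32}\quad\text{for }a\ge\frac83.\tag{3}$$

The equation for $\zeta$ gives $\tau^2\zeta^2=2\zeta+3$ and $\tau\zeta^3=1-\zeta-\zeta^2$. Consequently the cubic

$$C_\rho(z)=\rho(\rho+2)z^3-\rho^2z^2+z+1$$

has a double root when $\rho=\tau$:

$$C_\tau(z)=(z-\zeta)^2\big(\tau(\tau+2)z+\zeta^{-2}\big).\tag{4}$$

All random variables below take finitely many values, and $u_+=\max(u,0)$.

**Lemma 1.** *Let $r>0$, and let $\sigma\ge0$ have mean $1$ and variance $V$. Put*

$$\Phi(\sigma)=\tfrac12E(\sqrt\sigma-1)_+^2+\tfrac12\big(E(\sigma-\sqrt\sigma)_+\big)^2+\kappa\big(E(\sigma-1)_+\big)^2+\frac{\big(E(H(r\sigma)-H(r))_+\big)^2}{\kappa r^2}.$$

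*Then $\Phi(\sigma)\le rV/\tau+D(r)$. Equality requires either $r=1$ and $\sigma\equiv1$, or $r=a_0\zeta^2$ and $\sigma\in\{0,\zeta^{-2}\}$.*

**Proof.** The left side is convex in the law of $\sigma$, and the right side is affine. A law with mean 1 is a mixture of laws with mean 1 on at most two points, so it suffices to treat these. The case $\sigma\equiv1$ is clear.

Let the larger value be $c=1+b>1$, with probability $\omega$. Then $\omega\le1/c$ and $V=b^2\omega/(1-\omega)\le b$. Put

$$a=rc,\quad v=\frac1{1+\sqrt c},\quad \eta=\frac{H(a)-H(r)}{a-r},\quad A=\frac{v^2}2,\quad B=cA+\kappa+\frac{\eta^2}\kappa .$$

Substitution gives $\Phi=V(1-\omega)(A+B\omega)$. It is therefore enough to prove

$$(1-\omega)(A+B\omega)\le r/\tau+D(r)/b.\tag{5}$$

For $r\le1$ the right side equals $(a+c/a-2)/(\tau b)$.

*Case 1: $c\le8/3$.* Here $0.3797\le v\le1/2$. The number $B_0=cA+\kappa$ is at least $3A$, so

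$$(1-\omega)(A+B_0\omega)\le\frac{(A+B_0)^2}{4B_0}\le\frac{B_0}4+\frac{7A}{12}=\frac18-\frac v4+\frac{5v^2}{12}+\frac\kappa4=:M(v).$$

The left side of (5) is thus at most $M(v)+\eta^2/(4\kappa)$.

Let $r\le1$. Then $\eta\le(a-1)_+/8$, and Cauchy's inequality gives

$$\frac{\eta^2}{4\kappa}\le\frac{(a-1)^2}{68}\le\frac{(a-\sqrt c)^2}{21}+\frac{(\sqrt c-1)^2}{47}\le\frac{(a-\sqrt c)^2}{21}+0.009 .$$

The right side of (5) is $2v/\tau+(a-\sqrt c)^2/(\tau ab)$, and $\tau ab<21$. The function $2v/\tau-M(v)$ increases on our interval and exceeds $0.010$ at $v=0.3797$. So (5) holds strictly.

Let $r\ge1$ and put $a'=8r/3$. Convexity of $H$ gives $\eta\le H(a')/(a'-r)=\frac85h(a')$. Also $M(v)\le M(1/2)<0.1715$. By (3), and since $a'\ge8/3$,

$$M(v)+\frac{\eta^2}{4\kappa}<0.1715+0.0744(a'-2)<0.083\,a'<\frac r\tau .$$

*Case 2: $c\ge8/3$.* Now $B\ge4A$, so the left side of (5) increases in $\omega$ up to $3/8$. We may take $\omega=1/c$. Put $z=c^{-1/2}\le0.6124$ and $m=1-z^2$. After multiplying (5) by $b$, it suffices to show

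$$(1-z)^2+\kappa m^2+h(a)^2/\kappa\le am/\tau+D(r).\tag{6}$$

We have $m/\tau\ge5/(8\tau)>0.138>1/(27\kappa)$. By (3), inequality (6) at $r=1$ implies the strict inequality for $r>1$.

So let $r\le1$, that is, $a\le z^{-2}$. Then (6) says that

$$\Delta:=a^2-2a+z^{-2}-\tau a\big[(1-z)^2+\kappa m^2+h(a)^2/\kappa\big]\ge0 .$$

Put

$$u=a-a_0,\quad w=z-\zeta,\quad l=\frac12-\frac1a,\quad h_0=\frac\zeta2,\quad \varepsilon=h(a)^2-2h_0l+h_0^2 .$$

Note that $a_0=1+\tau(1-\zeta)$, $l=h_0+u/(aa_0)$ and $\kappa m=h_0-\kappa(z+\zeta)w$. Completing the square in $a$ gives

$$\begin{aligned}\Delta&=(u+\tau w)^2+\frac{(1-z)C_\tau(z)}{z^2}-\tau a\Big[\kappa m^2-2ml+\frac{h(a)^2}\kappa\Big]\\&=(u+\tau w)^2+\frac{(1-z)C_\tau(z)}{z^2}-\tau a\kappa(z+\zeta)^2w^2-\frac{2\tau(z+\zeta)}{a_0}uw-\frac{\tau a\varepsilon}\kappa .\end{aligned}$$

We claim that

$$\tau a\varepsilon/\kappa\le\tfrac34u^2.\tag{7}$$

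For $a\ge3$ we have $\varepsilon=u^2/(aa_0)^2$, and $\tau/(3\kappa a_0^2)<0.45$. For $a\le3$ put $\xi=a-1$. Then (7) reads

$$\frac{\xi_+^4}{1+\xi}\le(2.862\ldots)\xi^2-(3.663\ldots)\xi+1.558\ldots$$

This is clear for $\xi\le0$. For $0\le\xi\le2$ the left side is at most $\frac23\xi^3$. This in turn is at most $\frac23(4\xi^2-5\xi+2)$, because $(2-\xi)(\xi-1)^2\ge0$. The remaining difference is at least $0.19\xi^2-0.34\xi+0.21>0$. This proves (7).

By (4), (7) and $a\le z^{-2}$,

$$\Delta\ge\frac{u^2}4+2\tau\Big(1-\frac{z+\zeta}{a_0}\Big)uw+\Big[\tau^2+\frac{(1-z)(\tau(\tau+2)z+\zeta^{-2})-\tau\kappa(z+\zeta)^2}{z^2}\Big]w^2 .$$

This form in $(u,w)$ is positive definite provided that

$$20.38z^2\big[(1.755-0.564z)^2-1\big]+1.215(z+0.436)^2<(1-z)(29.39z+5.26),$$

where every constant has been rounded in the unfavourable direction. On $[0,0.6124]$ the left side increases and the right side is concave. On $[0,1/4]$ the left side is below 3 and the right side is above 5. On $[1/4,0.6124]$ they are below 8.9 and above 9.

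Thus $\Delta\ge0$, with equality only at $a=a_0$, $z=\zeta$. There $D(r)>0$, so equality in the lemma also requires $V=b$. This means that the smaller value of $\sigma$ is 0. ∎

**Lemma 2.** *Let $s,t\ge0$ be independent with common mean $r$. Put $N=(s+t)/2$ and $R=st/r$, with $R=0$ if $r=0$. Then for every random variable $G\ge0$,*

$$E\big[\varphi(G)(R-G)\big]\le E\big[(N-1)(G-1)\big]+\frac{E(s-1)^2+E(t-1)^2}{2\tau}.\tag{8}$$

*Equality is possible only in two cases:*

*(i) $s=t=G=1$;*

*(ii) each of $s,t$ is positive with probability $\zeta^2$, $G=1/\zeta$ where both are positive, and $G\ge1$ where both vanish.*

**Proof.** For $G\ge1$ the expression $\varphi(G)(R-G)-(N-1)(G-1)$ equals $(G-1)(R/G-N)$. For $G=1-\gamma\le1$ it equals $\frac12[\gamma(2N-R-1)-\gamma^2]$. Hence

$$\varphi(G)(R-G)-(N-1)(G-1)\le(\sqrt R-\sqrt N)_+^2+H(2N-R).\tag{9}$$

For $r=0$ this gives (8) strictly. Otherwise write $s=r\sigma$ and $t=r\theta$.

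Since $\sqrt N\ge(\sqrt s+\sqrt t)/2$,

$$\sqrt R-\sqrt N\le\frac{\sqrt r}2\Big[\sqrt\theta\,(\sqrt\sigma-1)_++\sqrt\sigma\,(\sqrt\theta-1)_+\Big].$$

Next, $2N-R=r-r(\sigma-1)(\theta-1)$. Monotonicity and convexity of $H$ give

$$H(2N-R)\le H(r)+(1-\theta)_+\big(H(r\sigma)-H(r)\big)_++(1-\sigma)_+\big(H(r\theta)-H(r)\big)_+ .$$

Square the first bound and take expectations in both, using independence and $E(1-\sigma)_+=E(\sigma-1)_+$. To the products of expectations apply $2\alpha\beta\le\alpha^2+\beta^2$ in the first bound, and $2\alpha\beta\le\kappa\alpha^2+\beta^2/\kappa$ in the second. The right side of (9) then has mean at most

$$H(r)+\frac r2\big(\Phi(\sigma)+\Phi(\theta)\big).$$

Lemma 1 gives (8), since $E(s-1)^2=r^2\operatorname{Var}\sigma+(1-r)^2$.

Equality requires equality in Lemma 1 for both variables, and in (9) everywhere. For $R=N=1$, equality in (9) forces $G=1$. For $R=a_0/\zeta^2$, $N=a_0$ it forces $G=\sqrt{R/N}=1/\zeta$. For $R=N=0$ it forces $G\ge1$. ∎

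## 4. Stable points and convergence of the algorithm

**Proof of Theorem 1.** Fix a state with $p(k)>0$ and draw $(x,y)$ from $p(x|k)p(y|k)$. Apply Lemma 2 to $G(x,y)$ and

$$s=\frac{p^*(x,k)}{p(x,k)},\qquad t=\frac{p^*(y,k)}{p(y,k)}.$$

Here $r=p^*(k)/p(k)$ and $R=p^*(x,y,k)/p(x,y,k)$.

Multiply (8) by $p(k)$ and sum over $k$. Since $G$ does not depend on $k$, the left side becomes

$$\sum_{x,y}\varphi(G(x,y))\big(p^*(x,y)-q(x,y)\big).$$

This is at least $-\frac34\sum|q-p^*|$, because $|\varphi-\frac14|\le\frac34$. The last term of (8) becomes $\|p^*-p\|_p^2/\tau$.

By (1),

$$(1-\lambda)E[G-1\mid x]=\frac{Tp(x,k)}{p(x,k)}-1-\lambda(s-1),$$

and symmetrically for $y$. So the first term on the right of (8) becomes

$$\frac{\langle p^*-p,Tp-p\rangle_p-\lambda\|p^*-p\|_p^2}{1-\lambda}.$$

Finally, $\lambda-(1-\lambda)/\tau=\delta$. ∎

**Proof of Theorem 2.** For $\lambda>\lambda^*$, uniqueness follows at once from Theorem 1.

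Let $\lambda=\lambda^*$ and let $p$ be stable. Both sides of the summed inequality (8) then vanish. So every state with $p(k)>0$ is of type (i) or (ii) of Lemma 2.

Suppose a state of type (ii) exists. Take a pair $(x,y)$ in its support with $s=t=0$. This state contributes to $p(x,y)$ but not to $p^*(x,y)$, while states of type (i) contribute equally to both. Since $G(x,y)\ge1$, some state of type (ii) contributes to $p^*(x,y)$. Hence $G(x,y)=1/\zeta$.

This holds for all such pairs, so (1) gives

$$\frac{Tp(x,k)}{p(x,k)}\ge(1-\lambda^*)\frac{1-\zeta^2}\zeta>1,$$

contrary to stability. All states are therefore of type (i), and $p=p^*$.

For the rate, put $e(p)=F(p^*)-F(p)$. Marginalization does not increase divergence, so

$$\lambda\,\mathrm{KL}(p^*\|p)\le e(p)\le\mathrm{KL}(p^*\|p).$$

By conditional independence, $\mathrm{KL}(p^*\|p)$ is at most the sum of the divergences of the $(x,k)$ and $(y,k)$ tables. Each of these is at most the corresponding $\chi^2$ distance, so $e(p)\le2\|p^*-p\|_p^2$. After the first step, (1) gives $s,t\le1/\lambda$, and so $e(p)\le2\log(1/\lambda)$.

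For such $p$ put $\psi(x,y,k)=\frac\delta2(N-1)$. Since $\delta\le\lambda$, we have $\psi\le1/2$, and hence $\exp\psi-1\le\psi+\psi^2$. By (2), the variational bound for the divergence, and Theorem 1,

$$\begin{aligned}F(Tp)-F(p)&\ge\sum Tp\cdot\psi-\sum p\,(\exp\psi-1)\\&\ge\frac\delta2\langle p^*-p,Tp-p\rangle_p-\frac{\delta^2}4\|p^*-p\|_p^2\\&\ge\frac{\delta^2}4\|p^*-p\|_p^2\ \ge\ \frac{\delta^2}8\,e(p).\qquad∎\end{aligned}$$

## 5. False maxima below the threshold

The construction imitates case (ii) of Lemma 2. Each fitted state puts most of its mass where the true state never occurs, and additional heavy states hold $G$ near 1 on part of that region.

**Proof of Theorem 3.** Put $\rho=(1-\lambda)/\lambda>\tau$.

*Step 1: choice of numbers.* We need $d\in(0,1)$, $g>1$, $r>0$ and $f\in(0,\frac12)$ with

$$r=d(1+\rho-\rho dg),\qquad(1-d)(1+f(g-1))=1+\frac1\rho,\qquad r=g\big(d^2+f(1-d)^2\big).\tag{10}$$

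We also require that $\nu=(dg)^2/r<1$ and that, with $\Gamma=\rho(g-1)/(1-\nu)$, the form

$$Q(\ell,\ell')=d^2(1-\Gamma)\ell^2+(1-d)^2\ell'^2+\tfrac12(1+\rho)d(1-d)(\ell+\ell')^2$$

is positive definite.

The value $C_\rho(\zeta)$ decreases in $\rho$ for $\rho\ge\tau$, so it is negative. Hence $C_\rho$ has a root $z\in(0,\zeta)$. Take $d=z^2$ and $g=1/z$, and define $r,f$ by the first two equations of (10). The third then reduces to $C_\rho(z)=0$. We find

$$f=\frac{z(z^2+1/\rho)}{(1-z)(1-z^2)}<0.4,\qquad\nu=\frac1{1+\rho(1-z)},\qquad\Gamma-1=\frac{(1+\rho)(1-z)}z .$$

The determinant of $Q$ is positive exactly when $\rho z^3<1-z-z^2$. To verify this, write $C_\rho(z)=0$ as

$$\frac{1-z}{z^4}=\frac2{\rho z^3}+\frac{1+z}{(\rho z^3)^2}.$$

The pair $(\tau,\zeta)$ satisfies the same equation, and $z<\zeta$. Therefore $\rho z^3<\tau\zeta^3=1-\zeta-\zeta^2<1-z-z^2$.

Put $w=\nu/g$. From $(\ell-\ell')^2\le\ell^2/(1-\nu)+\ell'^2/\nu$ we obtain

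$$\rho g\,w(1-w)(\ell-\ell')^2\le(\rho+\Gamma)\,w\ell^2+\rho(1-w)\ell'^2.\tag{11}$$

Equations (10) say that $\alpha=d/\sqrt r$, $\beta=(1-d)/\sqrt r$ is a stationary point of

$$\log\alpha^2+\rho\log(\alpha^2+f\beta^2)+\rho(1-f)\beta^2-(1+\rho)(\alpha+\beta)^2,$$

and that $g=1/(\alpha^2+f\beta^2)$. By (11), the second differential in the coordinates $\log\alpha^2,\log\beta^2$ is at most $-Q/r$. The implicit function theorem thus allows a small change of $f$ that preserves all the requirements. We use it to make $\sqrt f$ rational.

*Step 2: the object.* Choose an even $n$ for which $fn$ and $L=n\sqrt f$ are integers. Split an $n$-element set $I$ into halves $I_1,I_2$. Since $f<1/2$, there is a set $\mathcal E\subset I_1^2\cup I_2^2$ with $fn$ elements in each row and column. It has $L^2$ elements. Label them by the pairs $(u,v)\in\{1,\dots,L\}^2$.

Start with $X=Y=\{0,1\}\times I\times\{1,\dots,L\}$. The *main states* are the triples $(c,u,v)$ with $c\in\{0,1\}$. If $(i,j)\in\mathcal E$ has label $(u,v)$, this state is given the row sets

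$$S=\{(c,i,\cdot)\},\qquad S'=\{(1-c,i',u):i'\in I_1\}\cup\{(1-c,i',v):i'\in I_2\}$$

and the column sets

$$U=\{(c,j,\cdot)\},\qquad U'=\{(1-c,j',v):j'\in I_1\}\cup\{(1-c,j',u):j'\in I_2\}.$$

Its true table $P_k^*$ is uniform on $S\times U$ and has mass 1.

Call the cells of the blocks $S\times U$ *shared*. Each shared cell lies in exactly one block $S\times U$ and exactly one block $S'\times U'$. In every row and column of a block $S'\times U'$, a fraction $f$ of the cells is shared. Call its other cells *neutral*.

Fix an integer $J\ge g$. For each neutral cell add $J-1$ new rows, $J-1$ new columns and one *heavy state*. Its true table has mass $\Omega$ and is uniform on the $J\times J$ rectangle formed by the new lines and the row and column of that cell. Normalizing all the tables $P_k^*$ together gives $p^*$.

It is convenient to fit unnormalized product tables $P_k$. Put $P=\sum_kP_k$, $P^*=\sum_kP_k^*$, $G=P^*/P$ and

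$$\mathcal F=\sum_{x,y,k}P_k^*\log P_k+\rho\sum_{x,y}P^*\log P-(1+\rho)\sum_{x,y}P .$$

If $Z^*$ and $Z$ are the total masses of $P^*$ and $P$, then $\lambda\mathcal F=Z^*F(p)+Z^*\log Z-Z$. So a strict local maximum of $\mathcal F$ gives one of $F$.

*Step 3: the false point in the limit $\Omega\to\infty$.* Give each heavy state its true table. Give each main state mass $1/r$. Its row distribution spreads probability $d$ uniformly on $S$ and $1-d$ uniformly on $S'$, and its column distribution does the same on $U$ and $U'$.

By the third equation of (10), $G=g$ on a shared cell, and the state whose block $S\times U$ contains the cell supplies the fraction $w$ of $P$. On heavy rectangles $G\to1$. Elsewhere $G=0$, in particular on $S\times U'$ and $S'\times U$.

First keep the supports fixed. Vary $P_k$ to $P_k\exp\ell_k$, where $\ell_k$ is a function of $x$ plus a function of $y$. The first two equations of (10) say that the limiting gradient for the main states vanishes. A cell contributes

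$$(1+\rho-\rho G)\sum_kP_k\ell_k^2+\frac{\rho G}P\Big(\sum_kP_k\ell_k\Big)^2\tag{12}$$

to minus the second differential. On a shared cell, (12) equals

$$P\big[(1+\rho)(w\ell^2+(1-w)\ell'^2)-\rho g\,w(1-w)(\ell-\ell')^2\big],$$

where $\ell,\ell'$ belong to its two states. By (11) this is at least $P[(1-\Gamma)w\ell^2+(1-w)\ell'^2]$.

So, when only main states vary, the limit of the sum of (12) is at least $r^{-1}\sum_kE_k[W\ell_k^2]$. Here $E_k$ is expectation under the fitted state $k$, and

$$W=1-\Gamma\ \text{ on }S\times U,\qquad W=1\ \text{ on }S'\times U',\qquad W=1+\rho\ \text{ on the other two blocks}.$$

Each form $E_k[W\ell_k^2]$ is positive definite. Indeed, suppose first that $\ell_k$ is constant on the four blocks, with diagonal values $\ell,\ell'$. The other two values have sum $\ell+\ell'$. The form is then $Q(\ell,\ell')$ plus a positive multiple of their squared difference.

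Applying this to the indicators of $S,S',U,U'$ shows that all row and column means of $W$ are positive. A general $\ell_k$ is a block-constant function plus $\alpha_0(x)+\beta_0(y)$, where $\alpha_0,\beta_0$ have zero mean on each of these sets. The cross terms vanish, and the additional terms $E_k[W\alpha_0^2]+E_k[W\beta_0^2]$ are positive unless $\alpha_0=\beta_0=0$.

Next consider a row $x$ outside the support of state $k$. The derivative of $\mathcal F$ with respect to its weight has the sign of $\bar G-1-1/\rho$, where $\bar G=\sum_yp(y|k)G(x,y)$. In the limit it is negative in every case:

- If $k$ is heavy, then $\bar G\le g/J\le1$.
- If $k$ is main and $x$ is an added row, then $\bar G\le1$.
- If $k=(c,u,v)$ and $x$ has first coordinate $c$, then $\bar G\le dg<1+1/\rho$, by (10).
- Otherwise $x$ has first coordinate $1-c$. Compare it with the row of $S'$ having the same second coordinate, for which $\bar G=1+1/\rho$. On $U\cup U'$ the entries of $G$ in row $x$ are no larger. On the columns of $U'$ from the other half of $I$ they are 0 instead of 1, because a neutral cell joining different halves has equal third coordinates.

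Columns are treated in the same way.

*Step 4: finite $\Omega$.* Divide the heavy tables and their stationarity equations by $\Omega$. With supports fixed, all the stationarity equations are then smooth in $1/\Omega$ near 0. At $1/\Omega=0$ the heavy equations just match the margins of the true heavy tables, and do not involve the main states. The Jacobian is therefore block triangular and invertible. For large $\Omega$, the implicit function theorem gives a stationary point near the point of Step 3.

By (12), the heavy block of its Hessian is negative definite of order $\Omega$. The mixed block is bounded, and the main block tends to a negative definite matrix. So the Hessian is negative definite for large $\Omega$.

The derivatives with respect to the zero weights stay negative in a neighbourhood. The point is therefore a strict local maximum among all nonnegative product tables. It gives positive mass to the blocks $S\times U'$, so it differs from $p^*$. ∎

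For exact data, the question about unimodality is thus answered as follows:

a) for $\lambda<\lambda^*$, some object has a false local maximum;

b) for $\lambda\ge\lambda^*$, no object has a false stable point;

c) for $\lambda>\lambda^*$, the algorithm reaches accuracy $\epsilon$ in $O(\delta^{-2}\log(1/\epsilon))$ steps, with an absolute constant.

The objects of Theorem 3 have many states, and the best constant for a prescribed number of states is not determined here. By the example of Section 2, the threshold for false stable points in the two-state model of [1] lies between $3-2\sqrt2$ and $\lambda^*$.
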